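# Can the Brain Relax into Backpropagation?

Claude

*Autonomous unpublished manuscript*

# — A Sharp Speed Limit for Credit Assignment by Energy Descent

## Abstract

Many models of learning in the brain obtain the updates of backpropagation (BP) by letting neural activity descend an energy. In deep networks, these models are slow, or their error signals become vanishingly small. Existing analyses of this effect treat a particular energy or a linearization, and so leave open whether it can be cured by (1) a better energy, (2) a stronger teacher, or (3) better timing of inference and plasticity. We prove that, for a network starting from rest, none of them can. For every layered energy with bounded coupling, convex or not, and every way of descending it, the share of the teacher's energy that passes $d$ layers by time $t\gg d$ is at most about $\exp(-d^2/2t)$, in natural time units. The exponent is exact, and it is attained by a linear chain. Consequently, any plasticity rule that reads activity with polynomial resolution needs time $\Omega(L^2/\log L)$ even to find the sign of BP's update in a network of depth $L$. We match the resulting trade-off between time and resolution for all smooth nonexpansive networks, and we obtain the same exponent under thermal noise. The main proof applies the minimality of the rest state to configurations in which each layer is stopped at a different time.

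## 1 Introduction

Backpropagation (BP) assigns credit across $L$ layers in $L$ steps. A leading proposal for how the brain could do the same is that neurons reduce an energy, and that synapses learn from the resulting changes in activity. Predictive coding networks (PCNs) [2], equilibrium propagation [3], and contrastive Hebbian learning [4] all take this form. Their appeal is that one local dynamics serves for both prediction and learning.

Song et al. [1] showed that this dynamics can reproduce BP exactly and at BP's speed. Their algorithm, Z-IL, starts a PCN at rest, clamps the output, and runs inference with unit steps. A wavefront then reaches layer $l$ at step $l$, carrying exactly BP's error term. This suggests that energy descent is a scalable mechanism for credit assignment. Later work found, however, that the wavefront decays exponentially at smaller step sizes [5, 6], and that relaxing to equilibrium instead becomes ill-conditioned with depth [7, 8].

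These findings concern the energy of PCNs. They do not say whether the obstacle is that energy or the principle of energy descent. Nonconvex gradient systems can carry fronts at constant speed and amplitude, so one might hope that a suitable nonlinear energy, driven strongly enough, delivers errors as fast as BP. We show that this is impossible from rest. Our contributions are as follows:

- Under three conditions (bounded coupling, descent, and rest), we bound how fast activity spreads in any energy-based network. The bound is independent of the width and of everything inside a layer. It allows any teacher, and any update schedule, even one chosen by a controller that knows the target. Its exponent is optimal.
- We deduce a lower bound for all plasticity rules, and give a matching implementation of BP. Between linear and nearly quadratic time, the inference time $t$ and the required resolution $R$ of the synapses obey $t\log R=\Theta(L^2)$.
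- We prove the same exponent for networks in thermal equilibrium, with a weaker dependence on the teacher's strength.

Section 2 introduces the models. Section 3 states the speed limit, and Section 4 applies it to learning. Section 5 shows what happens when the conditions fail, including how Z-IL escapes the limit. Sections 6 and 7 discuss related work and open questions. All proofs are in the supplementary material.

## 2 Preliminaries

As in [1], the output layer has index $0$. The hidden layers are $1,\dots,L$, and the input layer $L+1$ is fixed to $\bar s^{\rm in}$. Weights are held fixed while one training pair is presented.

### 2.1 ANNs trained with BP

An artificial neural network (ANN) computes $y^l=\theta^{l+1}f(y^{l+1})$ and has the loss $E=\frac12\|\bar s^{\rm out}-y^0\|^2$. With $J_l=\theta^l\,\mathrm{diag}f'(y^l)$, BP computes

$$\delta^0=\bar s^{\rm out}-y^0,\qquad \delta^l=J_l^\top\delta^{l-1},\qquad \Delta\theta^{l+1}=\alpha\,\delta^l f(y^{l+1})^\top. \tag{1}$$

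### 2.2 Energy-based networks

An *energy-based network* (EBN) has a state $x=(x^0,\dots,x^L)$ and a real-valued energy

$$F(x)=\sum_{l=0}^{L}V_l(x^l)+\sum_{l=1}^{L}U_l(x^{l-1},x^l), \tag{2}$$

where the input is absorbed into $V_L$. Each $x^l$ ranges over a subset of a finite-dimensional space with a seminorm $\|\cdot\|$, which is the Euclidean norm unless stated otherwise. The functions $V_l$ are arbitrary, so a layer may contain any recurrent circuit. A network on a general graph takes the form (2) when its neurons are grouped by their distance from the output.

A PCN has $F=\frac12\sum_l\|\varepsilon^l\|^2$ with $\varepsilon^l=x^l-\theta^{l+1}f(x^{l+1})$. Expanding the squares gives (2) with $U_l=-\langle x^{l-1},\theta^lf(x^l)\rangle$. The Hopfield energy of [3] has $U_l=-\langle f(x^{l-1}),\theta^lf(x^l)\rangle$.

**Inference:** We consider a trajectory $(x_s)_{0\le s\le t}$ in discrete or continuous time. The speed of layer $l$ is $v_l(s)=\|x^l_{s+1}-x^l_s\|$ or $v_l(s)=\|\dot x^l_s\|$, respectively. Time integrals run over $0\le s<t$ and denote sums in discrete time. In continuous time, we assume that $V_l$ and $U_l$ are $C^1$, and that the trajectory is absolutely continuous with square-integrable speeds. Discrete time needs no smoothness.

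## 3 A Speed Limit for Energy Descent

We first state three conditions, with constants $\Lambda,\eta>0$ and $S\ge0$, and then the bound that they imply.

**D1 (bounded coupling):** For all $l$ and all states $p,p',q,q'$,

$$|U_l(p,q)-U_l(p',q)-U_l(p,q')+U_l(p',q')|\le\Lambda\,\|p-p'\|\,\|q-q'\|.$$

For smooth energies, this bounds only the mixed second derivatives between adjacent layers. If $f$ is 1-Lipschitz, then PCNs and Hopfield networks satisfy D1 globally with $\Lambda=\max_l\|\theta^l\|$.

**D2 (descent):** For every $m\ge1$, the motion of the layers $m,\dots,L$ lowers the energy, with friction $\eta$. In discrete time, this means

$$F(x_s^{<m},x_{s+1}^{\ge m})-F(x_s)\le-\eta\sum_{l\ge m}v_l(s)^2 .$$

In continuous time, the left side is replaced by $\sum_{l\ge m}\nabla_lF(x_s)\cdot\dot x_s^l$, for almost every $s$. The teacher may move $x^0$ in any way.

Gradient flow satisfies D2 with $\eta=1$. If $\nabla F$ is $K$-Lipschitz, gradient steps of size $\gamma<2/K$ satisfy it with $\eta=1/\gamma-K/2$. Both statements remain true if a controller slows down or pauses any neurons at any times. D2 also covers inertia, $\mu\ddot x+\eta\dot x=-\nabla F$: include the velocities in the state, add the kinetic energy to $V_l$, and let the seminorm measure only the activities.

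**D3 (rest):** The layers $2,\dots,L$ start with at most $S$ units of stored energy:

$$F(x^0_0,x^1_0,z^2,\dots,z^L)\ge F(x_0)-S\qquad\text{for all }z^2,\dots,z^L.$$

We say that the network starts *at rest* if $S=0$. For PCNs, this follows from condition C1 of [1], which says that prediction has converged before the target arrives.

We measure the signal in the layers $m,\dots,L$ by the dissipation

$$Q_m=\eta\sum_{l\ge m}\int v_l(s)^2\,ds .$$

By the Cauchy–Schwarz inequality, it controls every change of activity there:

$$\sum_{l\ge m}\|x^l_{s_l}-x^l_0\|^2\le tQ_m/\eta\qquad\text{for all times }s_l\le t. \tag{3}$$

The total $Q_1$ is limited by the available energy. For a clamped output, D2 gives $Q_1\le F(x_0)-\inf F$. For a PCN under C1, this is at most the loss $E$.

The rate in our bound is

$$I(d,\tau)=\max_{a\ge0}\big[2ad-4\tau(\cosh a-1)\big],\qquad\text{with}\qquad \frac{d^2}{2\tau+d/2}\le I(d,\tau)\le\frac{d^2}{2\tau}. \tag{4}$$

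**Theorem 3.1.** *Let a trajectory of an EBN satisfy D1 to D3 up to time $t>0$. Let $1\le d<L$ and $I=I(d,\Lambda t/\eta)$. Then,*

$$Q_{d+1}\le(1+I)\,\big(S+e^{1-I}Q_1\big).$$

Thus, from rest, only an exponentially small share of the dissipation occurs far beyond depth $\sqrt{\Lambda t/\eta}$. A stronger teacher increases $Q_1$, but does not change the exponent. Numbering the layers from the other end gives the same bound for the response to a new input.

The proof uses D3 only at states whose layers are taken from the trajectory at various times. By (3), these lie within distance $\sqrt{tQ_1/\eta}$ of $x_0$. So a local minimum counts as rest if it is minimal within that radius.

The next theorem shows that $I$ is the correct exponent at every ratio of time to depth. In this sense, no energy transmits faster than the linear chain.

**Theorem 3.2.** *Consider the PCN with one neuron per layer, unit weights, $f(x)=x$, input $0$, output clamped to $1$, and $L=2d+1$. Run gradient flow from hidden activities $0$, so that $\Lambda=\eta=1$ and $S=0$. For every fixed $c>0$ and $t=cd$,*

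$$\log(Q_{d+1}/Q_1)=-(1+o(1))\,I(d,t)\qquad\text{as }d\to\infty.$$

## 4 The Cost of BP by Energy Descent

A synapse with unlimited precision could learn from an arbitrarily small signal. We therefore let the synapses beyond depth $d$ read the activities $x^{>d}$ through noise of size $\nu$. In discrete time, they see $x_s^{>d}+\nu\xi_s$ for $s=1,\dots,t$, with independent standard Gaussian vectors $\xi_s$. In continuous time, they see $x_s^{>d}ds+\nu\,dB_s$, with a Brownian motion $B$. If $Q_1\le W$, we call

$$R=\sqrt{W/\eta}\,/\,\nu$$

the *resolution*. It compares the total response of the network with the noise of one reading.

A *plasticity rule* is any randomized function of these readings. It may have unlimited memory, gain, and timing control, and it may know the weights, the input, and the rest state.

**Theorem 4.1.** *Let the target be $y^0+\delta$ or $y^0-\delta$ with equal probability. Suppose that both runs start from the same hidden state and satisfy D1 to D3 with $S=0$ and $Q_1\le W$. Let $I$ be as in Theorem 3.1. For every plasticity rule, the probability that its update of the weights $\theta^{d+2},\dots,\theta^{L+1}$ has positive inner product with BP's update is at most*

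$$\frac12+\frac{tR}{2}\sqrt{(1+I)\,e^{1-I}} .$$

Take $d=\lfloor L/2\rfloor$, and let $t$ and $R$ be polynomial in $L$. Success with probability $2/3$ forces $I=O(\log L)$, and hence

$$t=\Omega\Big(\frac{\eta}{\Lambda}\cdot\frac{L^2}{\log L}\Big). \tag{5}$$

**A matching implementation.** We use the weak feedback of [4], in the form of rescaled layers [7]. For $\rho\in(0,1)$, the *rescaled PCN* has $F=\frac12\sum_{l=0}^L\|\varepsilon^l\|^2$, where

$$\varepsilon^l=x^l-\rho^{-l}\theta^{l+1}f(\rho^{l+1}x^{l+1}),\qquad x^{L+1}=\rho^{-L-1}\bar s^{\rm in}.$$

It starts at $x^l_0=\rho^{-l}y^l$. All layers $0,\dots,L$ take gradient steps of size $1/4$ on $F+\frac\beta2\|x^0-\bar s^{\rm out}\|^2$.

**Theorem 4.2.** *Let $f$ be $C^2$, and let each map $x\mapsto\theta^lf(x)$ be 1-Lipschitz. Let $\zeta\in(0,1)$ and $h=\log(2\sqrt{L+1}/\zeta)$, and let $t\ge\max(24L,64h)$ be an integer. There is a $\rho$ with $\rho^{-L}\le\exp(12L^2/t+h)$ such that, for all sufficiently small $\beta>0$, the rescaled PCN satisfies D1 to D3 with $\Lambda=\eta=1$ and $S=0$, and*

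$$Q_1\le\beta^2(L+1)\|\delta^0\|^2,\qquad \Big\|\frac{\varepsilon^l_t}{\beta\rho^l}-\delta^l\Big\|\le\zeta\|\delta^0\|\quad\text{for }l=0,\dots,L.$$

The Hebbian update $\alpha(\beta\rho^l)^{-1}\varepsilon_t^lf(\rho^{l+1}x_t^{l+1})^\top$ therefore approximates (1). At width $n$, it tolerates reading noise of order $\zeta\beta\rho^L\|\delta^0\|/\sqrt{nL}$. Hence, the resolution $R=\mathrm{poly}(L,n,1/\zeta)\,e^{12L^2/t}$ suffices. Table 1 combines the two theorems.

Table 1: Resolution for BP by energy descent, for $\Lambda=\eta=1$, polynomial width and accuracy, and $t\ge24L$.

| Inference time | Necessary, for every EBN | Sufficient, for the ANNs of Theorem 4.2 |
|---|---|---|
| $\Theta(L)$ | $\exp\Omega(L)$ | $\exp O(L)$ |
| $L^{2-c}$, $0<c<1$ | $\exp\Omega(L^c)$ | $\exp O(L^c)$ |
| $o(L^2/\log L)$ | superpolynomial | $\exp O(L^2/t)$ |
| $\Omega(L^2/\log L)$ | – | polynomial |

**Thermal noise.** Noise inside the dynamics violates D2, and could conceivably help signals across energy barriers. For a network that starts in thermal equilibrium, it leaves the exponent unchanged.

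**Theorem 4.3.** *Let $F$ be smooth on Euclidean space and satisfy D1, and let $\pi\propto e^{-F/T}$ be a probability measure, with $T>0$. Let the teacher be a smooth cost $C(x^0)$ with $0\le C\le C_{\max}$ and bounded gradient. Let*

$$dX_s=-\nabla(F+C)(X_s)\,ds+\sqrt{2T}\,dB_s,\qquad X_0\sim\pi .$$

*Then, every $C^1$ function $g$ of the layers $d,\dots,L$ with $g,\nabla g\in L^2(\pi)$ satisfies*

$$\big|\mathbb E\,g(X_t)-\pi(g)\big|\le t\,\|\nabla C\|_\infty\|\nabla g\|_{L^2(\pi)}\exp\Big(\frac{C_{\max}}{2T}-\frac{I(d,\Lambda t)}2\Big).$$

When $g$ is a product of pre- and postsynaptic activity, the left side is the size of the mean contrastive Hebbian update. The exponent is $I/2$ because this is an amplitude, whereas $Q_{d+1}$ is a squared amplitude. Theorem 4.3 is weaker than Theorem 3.1 in one respect: its prefactor is exponential in the teacher's strength.

## 5 Ablations

D1 fixes the unit of time. We now show by explicit examples that the other two conditions cannot be dropped.

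**Ablation of D2.** Run the inference of Z-IL on the chain of Theorem 3.2. Then D1 and D3 hold, and layer $l$ moves by $\delta^l=1$ in step $l$. The first three states are $(1,0,0,0,\dots)$, $(1,1,0,0,\dots)$, and $(1,0,1,0,\dots)$, with energies $\frac12$, $\frac12$, and $\frac32$. So here Z-IL does not descend its energy.

This is not special to the example. In any PCN, Z-IL moves layer $L$ by $\delta^L$ in step $L$ [1, Theorem 3.1 and Eq. (26)]. If its inference satisfies D1 and D2, then Theorem 3.1 gives

$$\eta\|\delta^L\|^2\le(1+I)\,e^{1-I}E,\qquad I=I(L-1,\Lambda L/\eta).$$

For fixed $\Lambda$ and $\eta$, we have $I=\Omega(L)$. Thus, Z-IL can be a descent with fixed friction only where BP's own error terms vanish exponentially.

**Ablation of D3.** Let $x^l\in[0,1]$ and $F=\sum_{l=1}^Lx^l(1-2x^{l-1})$, so that $\Lambda=2$. While $x^0=0$, the hidden state $0$ is a strict local minimum. Now clamp $x^0=1$, and let layer $l$ jump to $1$ in step $l$. Each jump lowers $F$ by $1$, so D2 holds with $\eta=1$. Yet $Q_{d+1}=L-d$ at $t=L$. This row of dominoes spends stored energy of order $L$, as the term $S$ in Theorem 3.1 allows. It must be recharged before it can be used again.

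## 6 Related Work

One line of research relates energy-based learning to BP, either at equilibrium under weak teaching or feedback [2–4, 9], or at the wavefront [1]. The mechanism of Theorem 4.2 comes from this line and from [7]. Our use of it is only to tune the rescaling against the lower bound.

A second line studies depth. Delay bounds that are linear in the distance from the output appear in [6, 10, 11]. Exponential decay of the PCN wavefront is shown in [5, 6]. Goemaere et al. [5] attribute the difficulty to digital simulation, whereas Theorem 3.1 also holds in continuous time. Innocenti et al. [8] study the conditioning of PCN inference. Forasassi et al. [7] use precisions to bound the linearized condition number by $O(L^2)$, observe that this costs dynamic range, and reach nearly linear time with momentum. Their worst-case tuning has damping of order $1/L$. For continuous-time inertial networks, (5) shows that friction $O(\Lambda\log L/L)$ is necessary for linear time at polynomial resolution, whatever the energy. Other proposals shorten the path of the errors [6, 12] or use wave dynamics [13].

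For quadratic energies, Gaussian propagation bounds are classical [14, 15]. The method of exponential weights, and the rate (4) for heat kernels on graphs, are due to Davies [14]. For nonlinear dissipative systems, Gallay and Slijepčević [16, 17] bound the energy flux, assuming that its square is controlled by a nonnegative energy density times the dissipation. A decay estimate by this route requires a density that vanishes at rest, as a sum of squared errors does. A general energy, such as a frustrated Hopfield energy, comes with no such density. Lemma A.1 uses only the minimality of the total energy, and to our knowledge it is new. It is related in spirit to the slowly twisted comparison states of Mermin–Wagner arguments, with the twist applied to time.

Finally, for reversible Markov chains, Masaoka et al. [18] use an inequality of Gosset and Huang [19] to show that critical correlations force a dynamic exponent of at least two. Theorem 4.3 bounds the response at a finite time instead of the spectral gap. Its proof combines Davies' weights with the Helffer–Sjöstrand representation [20].

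## 7 Summary and Outlook

We have determined the exact exponential rate at which energy descent can carry a teaching signal from rest. To assign credit in time linear in the length of the feedback path, a network with bounded coupling needs exponential resolution, vanishing friction, stored energy, or dynamics that are not a descent.

Two questions remain open. The first is whether the prefactor in Theorem 4.3 can be made polynomial in $C_{\max}/T$. The second is what limit governs networks that never return to rest, and that could recharge their deep layers while processing earlier samples.

## Broader Impact

Our results constrain a class of models, and do not show that the brain cannot perform BP. Neurons have their own power supply and need not descend any energy. Digital simulations can also obtain high resolution cheaply by rescaling. The results apply most directly to passive analog learning hardware, and to theories that identify cortical dynamics with energy minimization.

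## References

[1] Y. Song, T. Lukasiewicz, Z. Xu, R. Bogacz. Can the brain do backpropagation? Exact implementation of backpropagation in predictive coding networks. NeurIPS, 2020.

[2] J. Whittington, R. Bogacz. An approximation of the error backpropagation algorithm in a predictive coding network with local Hebbian synaptic plasticity. Neural Comput. 29, 2017.

[3] B. Scellier, Y. Bengio. Equilibrium propagation: Bridging the gap between energy-based models and backpropagation. Front. Comput. Neurosci. 11, 2017.

[4] X. Xie, H. S. Seung. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. Neural Comput. 15, 2003.

[5] C. Goemaere, G. Oliviers, R. Bogacz, T. Demeester. ePC: Fast and deep predictive coding in digital simulation. arXiv:2505.20137.

[6] D. Casnici, M. Lefebvre, J. Dauwels, C. Frenkel. Accelerated predictive coding networks via direct Kolen–Pollack feedback alignment. arXiv:2602.15571.

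[7] M. Forasassi, C. Qi, T. Salvatori. Scaling predictive coding to large language models. arXiv:2612.49276.

[8] F. Innocenti, E. M. Achour, C. Buckley. μPC: Scaling predictive coding to 100+ layer networks. 2025.

[9] B. Millidge, Y. Song, T. Salvatori, T. Lukasiewicz, R. Bogacz. Backpropagation at the infinitesimal inference limit of energy-based models. ICLR, 2023.

[10] U. Zahid, Q. Guo, Z. Fountas. Predictive coding as a neuromorphic alternative to backpropagation: A critical evaluation. arXiv:2304.02658.

[11] B. Prada, S. Matsumoto, A. A. Mali. SpatialPC: Deep computation with sublinear local credit propagation. arXiv:2610.36139.

[12] A. Mohammadi, A. G. Ororbia. Error highways: Scaling predictive coding to very deep networks. arXiv:2606.22744.

[13] C. Pehle, J.-J. Slotine. Unlocked backpropagation using wave scattering. arXiv:2602.10461.

[14] E. B. Davies. Large deviations for heat kernels on graphs. J. London Math. Soc. 47, 1993.

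[15] T. K. Carne. A transmutation formula for Markov chains. Bull. Sci. Math. 109, 1985.

[16] T. Gallay, S. Slijepčević. Distribution of energy and convergence to equilibria in extended dissipative systems. arXiv:1212.1573.

[17] S. Slijepčević. The energy flow of dissipative systems on infinite lattices. arXiv:1301.3304.

[18] R. Masaoka, T. Soejima, H. Watanabe. Rigorous lower bound of dynamic critical exponents in critical frustration-free systems. arXiv:2406.06415.

[19] D. Gosset, Y. Huang. Correlation length versus gap in frustration-free systems. Phys. Rev. Lett. 116, 2016.

[20] B. Helffer, J. Sjöstrand. On the correlation for Kac-like models in the convex case. J. Stat. Phys. 74, 1994.

[21] P. Chernoff. Essential self-adjointness of powers of generators of hyperbolic equations. J. Funct. Anal. 12, 1973.

[22] E. Bueler. The heat kernel weighted Hodge Laplacian on noncompact manifolds. Trans. Amer. Math. Soc. 351, 1999.

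## A Supplementary Material

### A.1 Derivation of Eq. (4)

The upper bound follows from $\cosh a-1\ge a^2/2$. For the lower bound, the maximizer $a$ satisfies $\sinh a=d/(2\tau)$. Since $a\sinh a\ge2(\cosh a-1)$, we have $2ad\ge8\tau(\cosh a-1)$. Hence,

$$I(d,\tau)\ge4\tau(\cosh a-1)=\frac{2d^2}{\sqrt{d^2+4\tau^2}+2\tau}\ge\frac{d^2}{2\tau+d/2}. \tag{6}$$

### A.2 Proof of Theorem 3.1

The proof rests on Lemmas A.1 and A.2, which follow it.

*Proof.* Let $a>0$ be the maximizer in (4) for $\tau=\Lambda t/\eta$. Put

$$\lambda_0=\frac{2\Lambda(\cosh a-1)}{\eta},\qquad\lambda=\lambda_0+\frac1{2t}.$$

Then $I=2ad-2\lambda_0t$, and $2\lambda_0t\le I$ by (6). Define

$$\varphi_l(s)=\min\{0,\;a(l-1-d)+\lambda(t-s)\},\qquad w_l(s)=e^{2\varphi_l(s)}.$$

These weights satisfy the assumptions of Lemma A.2. Moreover, $w_l\equiv1$ for $l>d$, and

$$w_1(0)\le e^{-2ad+2\lambda t}=e^{1-I}.$$

Let $u_l=e^{\varphi_l}v_l$ and $N=\eta\sum_{l\ge1}\int u_l^2$. Then $Q_{d+1}\le N\le Q_1<\infty$.

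The map $\min\{0,\cdot\}$ is nondecreasing and 1-Lipschitz, so $\varphi_l(s)-\varphi_{l-1}(p)\le(a-\lambda(s-p))_+$. Since $e^{2\varphi}-e^{2\varphi'}=2\sinh(\varphi-\varphi')e^{\varphi+\varphi'}$, it follows that

$$\big(w_l(s)-w_{l-1}(p)\big)_+\,v_{l-1}(p)\,v_l(s)\le\kappa(s-p)\,u_{l-1}(p)\,u_l(s),$$

where $\kappa(q)=2\sinh\big((a-\lambda q)_+\big)$.

We have $\int_0^\infty\kappa=2(\cosh a-1)/\lambda$. As $\kappa$ is nonincreasing, this number also bounds $\sum_{q\ge1}\kappa(q)$. In either time model, Young's convolution inequality therefore bounds the last term of (9) by

$$\frac{2\Lambda(\cosh a-1)}{\lambda}\sum_{l\ge2}\|u_{l-1}\|_{L^2}\|u_l\|_{L^2}\le\frac{\lambda_0}{\lambda}N .$$

Lemma A.2 now gives $N\le S+e^{1-I}Q_1+(\lambda_0/\lambda)N$. The theorem follows, because $\lambda/(\lambda-\lambda_0)=1+2\lambda_0t\le1+I$. $\square$

**Lemma A.1.** *Under D1 to D3, for all times $0=t_1\le t_2\le\dots\le t_L\le t$,*

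$$\eta\sum_{l=2}^L\int_{s<t_l}v_l(s)^2\,ds\le S+\Lambda\sum_{l=2}^L\iint_{t_{l-1}\le p<s<t_l}v_{l-1}(p)\,v_l(s)\,dp\,ds. \tag{7}$$

*Proof.* Put $t_0=0$, and let $z^l_s=x^l_{\min(s,t_l)}$. The path $z$ replays the trajectory, but stops layer $l$ at time $t_l$. It need not obey the network's dynamics. Its layers $0$ and $1$ never move, so D3 gives

$$F(z_{t_L})-F(z_0)\ge-S. \tag{8}$$

For $s<t_L$, let $m\ge2$ be the unique index with $t_{m-1}\le s<t_m$. At this time, the layers $l\ge m$ of $z$ move exactly as those of $x$, and the other layers of $z$ stand still. The only term of (2) that involves both groups is $U_m$. In discrete time, this gives the identity

$$\begin{aligned}F(z_{s+1})-F(z_s)={}&F(x_s^{<m},x_{s+1}^{\ge m})-F(x_s)\\&+U_m(z_s^{m-1},x^m_{s+1})-U_m(z_s^{m-1},x^m_s)\\&-U_m(x_s^{m-1},x^m_{s+1})+U_m(x_s^{m-1},x^m_s).\end{aligned}$$

By D2 and D1, the right side is at most

$$-\eta\sum_{l\ge m}v_l(s)^2+\Lambda\,v_m(s)\,\|x_s^{m-1}-z_s^{m-1}\| .$$

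In continuous time, for almost every $s$,

$$\frac{d}{ds}F(z_s)=\sum_{l\ge m}\nabla_lF(x_s)\cdot\dot x^l_s+\big[\partial_2U_m(z_s^{m-1},x_s^m)-\partial_2U_m(x_s^{m-1},x_s^m)\big]\cdot\dot x_s^m .$$

This obeys the same bound, by D2 and by D1 applied to difference quotients along $x^m$.

In both cases, $\|x_s^{m-1}-z_s^{m-1}\|\le\int_{t_{m-1}\le p<s}v_{m-1}(p)\,dp$. Also, $l\ge m$ holds exactly when $s<t_l$. Integrating over $s<t_L$ and using (8) gives (7). $\square$

**Lemma A.2.** *Let $w_l:[0,t]\to(0,1]$, $l=1,\dots,L$, be continuous, nonincreasing in time, and nondecreasing in $l$. Under D1 to D3,*

$$\eta\sum_{l=1}^L\int w_lv_l^2\le S+w_1(0)\,Q_1+\Lambda\sum_{l=2}^L\iint_{p<s}\big(w_l(s)-w_{l-1}(p)\big)_+v_{l-1}(p)\,v_l(s)\,dp\,ds. \tag{9}$$

*Proof.* For $r\in[w_1(0),1]$, let $t_l$ be the first time with $w_l\le r$, or $t$ if there is none. In discrete time, only integer times are considered. Then $0=t_1\le\dots\le t_L\le t$. For times $s<t$, we have $s<t_l$ exactly when $w_l(s)>r$.

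Apply Lemma A.1 to these times, and integrate over $r\in[w_1(0),1]$. On the left, $v_l(s)^2$ receives the weight $(w_l(s)-w_1(0))_+$. This weight vanishes for $l=1$ and is always at least $w_l(s)-w_1(0)$.

On the right, the first term contributes at most $S$. A pair $p<s$ is counted exactly when $w_{l-1}(p)\le r<w_l(s)$, so its weight is at most $(w_l(s)-w_{l-1}(p))_+$. Rearranging gives (9). $\square$

### A.3 Proof of Theorem 3.2

The dynamics is $\dot x^l=x^{l-1}-2x^l+x^{l+1}$, with $x^0=1$ and $x^{2d+2}=0$. Let $Y$ be the random walk on $\mathbb Z$ that starts at $0$ and jumps in each direction at rate $1$. Then $x_t^{d+1}$ is the probability that $d+1+Y$ leaves $\{1,\dots,2d+1\}$ by time $t$ and first does so at $0$. By symmetry,

$$x^{d+1}_t\ge\tfrac12\,\mathbb P(|Y_t|>d)=\mathbb P(Y_t>d).$$

The variable $Y_{cd}$ is a sum of $d$ independent copies of $Y_c$, and $\log\mathbb E\,e^{aY_c}=2c(\cosh a-1)$. By Cramér's theorem,

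$$\tfrac1d\log\mathbb P(Y_{cd}>d)\to-\max_a\,[a-2c(\cosh a-1)]=-\tfrac12I(1,c).$$

Now $I(d,cd)=d\,I(1,c)$, $Q_1\le\frac12$, and $Q_{d+1}\ge(x_t^{d+1})^2/t$ by (3). This proves the lower bound on $Q_{d+1}/Q_1$. Theorem 3.1 gives the upper bound. $\square$

### A.4 Proof of Theorem 4.1

By (1), BP's updates for the two targets are negatives of each other. A rule whose update has positive inner product with the correct one thus identifies the target. Its success probability is therefore at most $\frac12+\frac12\mathrm{TV}(P_+,P_-)$, where $P_\pm$ are the laws of the readings.

Let $P_0$ be the law of the readings when $x^{>d}$ stays at its initial value. The formula for the divergence of a Gaussian shift, together with (3), gives

$$\mathrm{KL}(P_\pm\,\|\,P_0)\le\frac{t}{2\nu^2}\sup_{s\le t}\|x_s^{>d}-x_0^{>d}\|^2\le\frac{t^2Q_{d+1}}{2\eta\nu^2}\le\frac{t^2R^2}{2}(1+I)e^{1-I},$$

where the last step is Theorem 3.1. By Pinsker's inequality, $\mathrm{TV}(P_\pm,P_0)\le\frac{tR}2\sqrt{(1+I)e^{1-I}}$. The triangle inequality completes the proof. $\square$

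### A.5 Proof of Theorem 4.2

If $\delta^0=0$, nothing moves, so assume $\delta^0\ne0$. Put $b=6L/t+2\sqrt{h/t}\le\frac12$ and $\rho=1-b$. Then $\rho^{-L}\le e^{3bL/2}$, and

$$\frac{3bL}2=\frac{9L^2}t+3L\sqrt{\frac ht}\le\frac{12L^2}t+h,\qquad \frac{b^2t}4-\frac{3bL}2=\frac{b\sqrt{ht}}2\ge h. \tag{10}$$

Each rescaled layer map is $\rho$-Lipschitz, which gives D1. All errors vanish at $x_0$, which gives D3.

Let $A$ be the Jacobian of $x\mapsto(\varepsilon^l)_l$ at $x_0$, so that $(Au)^l=u^l-\rho J_{l+1}u^{l+1}$, with $u^{L+1}=0$. Since $\|A-\mathrm{Id}\|\le\rho$, the singular values of $A$ lie in $[b,2]$. The Hessian of $F$ at $x_0$ is $A^\top A$. By continuity, the Hessian has norm at most $6$ on some ball around $x_0$. For small $\beta$, all states appearing in D2 up to time $t$ lie in this ball. So D2 holds with $\eta=4-6/2=1$.

The iterates are differentiable in $\beta$. Their derivatives $u_s$ at $\beta=0$ satisfy $u_0=0$ and

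$$u_{s+1}=u_s-\tfrac14\big(A^\top Au_s-(\delta^0,0,\dots,0)\big).$$

Let $r=(\rho^l\delta^l)_{l=0}^L$. By (1), $A^\top r=(\delta^0,0,\dots,0)$ and $\|r\|\le\sqrt{L+1}\,\|\delta^0\|$. Thus, $u_s$ is gradient descent on $\frac12\|Au-r\|^2$, and

$$\|Au_t-r\|=\big\|(\mathrm{Id}-\tfrac14AA^\top)^t\,r\big\|\le e^{-b^2t/4}\|r\| .$$

By (10), $\|\rho^{-l}(Au_t)^l-\delta^l\|\le e^{-h}\|r\|\le\frac\zeta2\|\delta^0\|$. Since $\varepsilon_t=\beta Au_t+o(\beta)$, the accuracy claim follows.

Finally, each step lowers $\frac12\|Au-r\|^2$ by at least $2\|u_{s+1}-u_s\|^2$. Hence, $Q_1\le\beta^2(\frac14\|r\|^2+o(1))$, which gives the bound on $Q_1$. $\square$

### A.6 Proof of Theorem 4.3

Let $\mathcal L=T\Delta-\nabla F\cdot\nabla$, with semigroup $P_s$ on $L^2(\pi)$. On vector fields, let $H=-\mathcal L+\nabla^2F$, where $\mathcal L$ acts on each component. Then $\nabla\mathcal Lu=-H\nabla u$ for smooth $u$.

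Up to the factor $T$, the operators $-\mathcal L$ and $H$ are the weighted Hodge Laplacians on functions and on 1-forms. We use the following published fact [21, 22]: on a complete Riemannian manifold with a smooth positive weight, these operators are essentially self-adjoint on $C_c^\infty$.

For a field $\xi\in C_c^\infty$, integration by parts gives

$$\langle\xi,H\xi\rangle_\pi=T\int\Big[\big(\mathrm{div}\,\xi-\xi\cdot\nabla F/T\big)^2+\tfrac12\sum_{i,j}(\partial_i\xi_j-\partial_j\xi_i)^2\Big]d\pi .$$

So $H\ge0$, without any convexity of $F$. The field $\omega_s=\nabla P_sg$ is continuous in $L^2(\pi)$ and solves $\partial_s\omega_s=-H\omega_s$ when tested against $C_c^\infty$. As $C_c^\infty$ is a core, $\nabla P_sg=e^{-sH}\nabla g$.

Let $M$ multiply the components in layer $l$ by $e^{-al}$. It preserves the core. The operator $MHM^{-1}-H$ is multiplication by the matrix with blocks $(e^{-a(l-m)}-1)\nabla_l\nabla_mF$ for $|l-m|=1$, and with all other blocks zero. By D1, it is bounded, and its symmetric part has norm at most $2\Lambda(\cosh a-1)$. Hence,

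$$\|Me^{-sH}M^{-1}\|\le e^{2\Lambda s(\cosh a-1)}.$$

Since $g$ depends only on the layers $l\ge d$, we have $\|M\nabla g\|\le e^{-ad}\|\nabla g\|$. Choosing the maximizer $a$ in (4) for $\tau=\Lambda t$ gives

$$\|\nabla_0P_sg\|_{L^2(\pi)}\le e^{-I(d,\Lambda t)/2}\,\|\nabla g\|_{L^2(\pi)}\qquad\text{for }s\le t. \tag{11}$$

Let $P'_s$ be the semigroup of $X$. Its generator is $\mathcal L-\nabla C\cdot\nabla_0$, which has the same domain as $\mathcal L$, because $C$ and $\nabla C$ are bounded. Duhamel's formula gives

$$P'_tg-P_tg=-\int_0^tP'_{t-s}\big(\nabla C\cdot\nabla_0P_sg\big)\,ds, \tag{12}$$

first on this domain, and then for the given $g$ by density in $H^1(\pi)$.

The finite measure $\pi'=e^{-C/T}\pi$ is invariant under $P'_s$, and $\pi'\le\pi\le e^{C_{\max}/T}\pi'$. So the law of every $X_s$ is at most $e^{C_{\max}/T}\pi$. By the Cauchy–Schwarz inequality,

$$|\pi(P'_su)|\le e^{C_{\max}/(2T)}\|u\|_{L^2(\pi)}\qquad\text{for all }u\in L^2(\pi).$$

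Integrate (12) against $\pi$, use $\pi(P_tg)=\pi(g)$, and apply this inequality together with (11). $\square$
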